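\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\Wp}{\mathcal{W}_p}
\newcommand{\Mp}{\mathcal{M}_p}

\title{The Exact Price of Equity with Few Agent Types:\\ Binary Valuations and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The price of equity is the worst-case factor by which welfare falls when indivisible goods must be allocated equitably up to one good (EQ1). For normalised binary additive valuations with $r$ agent types, Bhaskar, Misra, Sethia and Vaish determined this price for $p$-mean welfare up to factors depending on $p$. We determine it exactly, for every $r$ and every real $p\le1$. The answer, $\Lambda_p(r)$, is the root of an explicit equation. It is unchanged if $r$ bounds only the rank of the valuation matrix.

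We then drop the binary assumption, keeping normalisation. For additive values in $\{0,\dots,\Delta\}$, the price is asymptotic to $\Lambda_p(r\Delta^{1-p})$ as $r\to\infty$ with $p$ and $\Delta$ fixed, under the usual convention for agents who must get zero value. For arbitrary nonnegative additive values, the utilitarian price is exactly $r$. In terms of the number $n\ge3$ of agents it is exactly $n-1$, where the previous upper bound was $3n$. Finally, we find the exact price for $n$ agents with binary submodular valuations. It is unbounded for every real $p\le1$ even with two types, which answers a question of Bhaskar et al.
\end{abstract}

\section{Introduction}

A fair allocation is usually not the most efficient one, and the \emph{price of fairness} measures how far apart the two can be. In this paper, fairness means that all agents are about equally well off.

An instance has a set $N$ of $n$ agents and a finite set $M$ of indivisible goods. Agent $i$ has a valuation $v_i$ on the subsets of $M$. Throughout, valuations are \emph{normalised}: $v_i(M)=W>0$ for all $i$. An allocation is a partition $A=(A_1,\dots,A_n)$ of $M$. It is \emph{equitable up to one good} (EQ1) if each nonempty bundle $A_j$ contains a good $g$ with $v_j(A_j\setminus\{g\})\le\min_i v_i(A_i)$. Its welfare is the $p$-mean of the agents' values, for a real $p\le1$. This is utilitarian welfare at $p=1$ and Nash welfare at $p=0$. The \emph{price of equity} (PoE) of a class of instances is the supremum of the ratio of the best welfare to the best EQ1 welfare.

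Bhaskar, Misra, Sethia and Vaish~\cite{BMSV} studied the PoE as a function of the number $r$ of \emph{agent types}, that is, of distinct valuations. For binary additive valuations and fixed $p$, they showed that it is $\Theta(r)$ for $p>0$, $\Theta(r/\ln r)$ for $p=0$, and $\Theta(r^{1/(1-p)})$ for $p<0$. For $p=1$ they also bounded it by the \emph{rank} of the matrix $(v_i(g))$, which is at most $r$ and can be much smaller. They proposed going beyond binary valuations. They also asked whether, for $p<0$, the number of types bounds the PoE of binary submodular valuations.

\subsection*{Our Contributions and Techniques}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|l|c|c|}
\hline
Valuations & Welfare & Earlier bounds & This paper\\ \hline
Binary additive, & $p=1$ & $[r-1,\ r]$ & $\Lambda_1(r)=r$\\
$r$ types & $0<p<1$ & $[p(r-1)/e,\ 2r-1]$ & $\Lambda_p(r)$\\
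 & $p=0$ & $\Theta(r/\ln r)$ & $\Lambda_0(r)$\\
 & $p<0$ & $\Theta(r^{1/(1-p)})$ & $\Lambda_p(r)$\\ \hline
Binary additive, rank $r$ & $p<1$ & --- & $\Lambda_p(r)$\\ \hline
Additive in $\{0,\dots,\Delta\}$, rank $r$ & $p\le1$ & --- & $\sim\Lambda_p(r\Delta^{1-p})$\\ \hline
Additive, rank $r$ & $p=1$ & --- & $r$\\ \hline
Additive, $n\ge3$ agents & $p=1$ & $[n-1,\ 3n]$ \cite{SCD} & $n-1$\\ \hline
Binary submodular, & $p=1$ & $[n/6,\ 2n]$ & $\lfloor(n+1)^2/4\rfloor/n$\\
$n$ agents & $p<1$ & at most $2n$ & $\Gamma_p(n)$\\ \hline
\end{tabular}
\caption{The PoE for normalised valuations. Earlier bounds without a citation are from~\cite{BMSV}. The last column is exact, except that $\sim$ refers to $r\to\infty$ with $p,\Delta$ fixed.}
\label{tab}
\end{table}

Table~\ref{tab} summarises the results. Put $c_p=(1-p)^{(1-p)/p}$, with the limiting values $c_0=1/e$ and $c_1=1$. For real $K\ge1$, let $\Lambda_p(K)$ be the unique $\Lambda\ge1$ satisfying
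\begin{equation}\label{eq:def}
\frac{\Lambda-\Lambda^{1-p}}{p}=c_p\,(K-1).
\end{equation}
At $p=0$ the left side is read as $\Lambda\ln\Lambda$. For example,
\[
\Lambda_1(K)=K,\qquad \Lambda_{1/2}(K)=\Bigl(\frac{1+\sqrt K}{2}\Bigr)^2,\qquad \Lambda_{-1}(K)=\frac{1+\sqrt K}{2}.
\]
For fixed $p$ and $K\to\infty$, equation~\eqref{eq:def} gives
\begin{equation}\label{eq:asym}
\Lambda_p(K)\sim
\begin{cases}
p\,c_pK & \text{if }0<p\le1,\\
K/(e\ln K) & \text{if }p=0,\\
(|p|\,c_pK)^{1/(1-p)} & \text{if }p<0.
\end{cases}
\end{equation}

Our first theorem closes the gaps between Theorems~2 and~4 of~\cite{BMSV}, and extends their rank bound to all $p$.

\begin{restatable}[Binary additive valuations]{theorem}{thmbinary}\label{thm:binary}
For every real $p\le1$ and integer $r\ge1$, the PoE of normalised binary additive instances with at most $r$ types is exactly $\Lambda_p(r)$. The same holds for those of rank at most $r$.
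\end{restatable}

The next three theorems treat additive valuations that need not be binary. For utilitarian welfare, the binary assumption can be removed at no cost.

\begin{restatable}[Utilitarian welfare]{theorem}{thmutil}\label{thm:util}
For normalised additive valuations with arbitrary nonnegative values, the utilitarian PoE is exactly
\begin{enumerate}
\item $r$, for instances with at most $r$ types, and for instances of rank at most $r$;
\item $n-1$, for instances with $n\ge3$ agents;
\item $6/5$, for instances with two agents.
\end{enumerate}
\end{restatable}

For other $p$, the factor $\Lambda_p(r)$ remains valid up to the value of one good, and a single allocation serves for all $p$.

\begin{restatable}[Additive valuations, up to one good]{theorem}{thmone}\label{thm:one}
Every normalised additive instance of rank at most $r$, with values in $[0,\Delta]$, has an EQ1 allocation $B$ such that
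\[
\Wp(A)\le\Lambda_p(r)\,\bigl(\Wp(B)+\Delta\bigr)
\]
for all allocations $A$ and all real $p\le1$. Here $\Wp$ is the $p$-mean welfare. The factor $\Lambda_p(r)$ is optimal for each $p$ and $r$.
\end{restatable}

For $p<1$ and $r\ge2$ the additive term cannot be removed. The following theorem gives the dependence of the PoE on the range of values.

\begin{restatable}[Bounded integer values]{theorem}{thmdelta}\label{thm:delta}
Let $p\le1$ be real, and let $r,\Delta\ge1$ be integers. Consider normalised additive instances with values in $\{0,\dots,\Delta\}$ and at most $r$ types, or those of rank at most $r$. For either class,
\[
\Lambda_p\bigl(1+(r-1)\Delta^{1-p}\bigr)-1\ \le\ \mathrm{PoE}\ \le\ \Lambda_p\bigl(r(\Delta+1)^{1-p}\bigr).
\]
For fixed $p$ and $\Delta$, the PoE is $(1+o(1))\,\Lambda_p(r\Delta^{1-p})$ as $r\to\infty$.
\end{restatable}

Thus for fixed $p$, uniformly in $r\ge2$ and $\Delta\ge1$, the PoE is $\Theta(r\Delta^{1-p})$ for $p>0$, $\Theta(r\Delta/\ln(r\Delta))$ for $p=0$, and $\Theta(r^{1/(1-p)}\Delta)$ for $p<0$. For $p\le0$, the lower bound in Theorem~\ref{thm:delta} uses the convention of~\cite{BMSV} for agents who must get zero value (see Section~\ref{sec:prelim}). Our other lower bounds do not depend on that convention.

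For binary submodular valuations, define
\[
\Gamma_p(n)=\max_{k\in\{1,\dots,n\}}\Bigl(\frac{k+(n-k)k^p}{n}\Bigr)^{1/p},
\qquad
\Gamma_0(n)=\max_{k\in\{1,\dots,n\}}k^{1-k/n}.
\]

\begin{restatable}[Binary submodular valuations]{theorem}{thmmatroid}\label{thm:matroid}
For every real $p\le1$, the PoE of normalised binary submodular instances with $n$ agents is exactly $\Gamma_p(n)$. It is the same for those with at most two types. It tends to infinity with $n$, and is $\Theta(n^{1/(1-p)})$ for fixed $p<0$.
\end{restatable}

The question of~\cite{BMSV} therefore has a negative answer.

All the upper bounds involving $\Lambda_p$ come from one inequality, Lemma~\ref{lem:key}. It needs a bound on the total value, which the rank supplies. It also needs weights on the agents under which the EQ1 allocation does as well as the optimal one. For binary valuations the indicator of the poorest agents suffices. For general additive valuations, Proposition~\ref{prop:weights} constructs the allocation and the weights together.

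\subsection*{Related Work}

The price of fairness goes back to Bertsimas et al.~\cite{BFT} and Caragiannis et al.~\cite{CKKK}. Bei et al.~\cite{BLMS} studied it for relaxed notions that indivisible goods can always satisfy. Sun, Chen and Doan~\cite{SCD} placed the utilitarian PoE for additive goods between $n-1$ and $3n$. To our recollection they also give the range $[6/5,(1+\sqrt2)/2]$ for two agents. In Theorem~\ref{thm:util} we claim only the upper bounds as new. For divisible goods, a recent preprint~\cite{Cake} determines the utilitarian price of weighted equitability, also using multipliers in $[0,1]$.

The closest work is~\cite{BMSV}. We use its truncated allocation, which builds on Benabbou et al.~\cite{BCIZ}, and its observation that the poorest agents together hold value at least $W$. Our instances modify its disjoint-block construction. Two parts of Theorem~\ref{thm:binary} are implicit there. At $p=1$, its instances approach $r$ as $W\to\infty$. For $p\le0$ and $r$ types, an intermediate upper bound in its Section~5.2 equals $\Lambda_p(r)$ after a change of variable. The new parts are the matching lower bounds for $p<1$, the sharp upper bound for $0<p<1$, and the rank bound for $p<1$.

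Proposition~\ref{prop:weights} adapts the market arguments of Barman et al.~\cite{BKV}, Freeman et al.~\cite{FSVX}, and Garg and Murhekar~\cite{GM}. The last paper shows that an EQ1 and fractionally Pareto optimal allocation exists when all values are positive. We need zero values and further properties, so we give a full proof.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Valuations.} All valuations are monotone, with $v_i(\emptyset)=0$. A valuation is \emph{additive} if $v_i(X)=\sum_{g\in X}v_i(g)$, and \emph{binary additive} if in addition each $v_i(g)\in\{0,1\}$. It is \emph{binary submodular} if it is submodular and all marginal values are $0$ or $1$. For binary submodular valuations, a partial allocation is \emph{clean} if $v_i(A_i)=|A_i|$ for all $i$. Any allocation can be made clean by discarding goods, without changing any agent's value.

\paragraph{Means.} Let $\varphi(x)=(x^p-1)/p$, or $\ln x$ if $p=0$. Set $\varphi(0)=-\infty$ when $p\le0$. This function is increasing and concave, with $\varphi(1)=0$ and $\varphi(x)\le x-1$. For positive weights $w_i$, the weighted $p$-mean $\Mp(x;w)$ is defined by
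\[
\varphi\bigl(\Mp(x;w)\bigr)=\frac{\sum_iw_i\varphi(x_i)}{\sum_iw_i}.
\]
We omit $w$ when the weights are equal. If all $b_i>0$, then
\begin{equation}\label{eq:ratio}
\frac{\Mp(u)}{\Mp(b)}=\Mp(x;w),\qquad\text{where }x_i=\frac{u_i}{b_i}\text{ and }w_i=b_i^{\,p}.
\end{equation}

\paragraph{Welfare.} Let $\nu$ be the largest number of agents who can have positive value at the same time. We define $\Wp(A)$ as the $p$-mean of the $\nu$ largest values $v_i(A_i)$. For $\nu=n$ this is the ordinary $p$-mean. For $p>0$ it differs from the ordinary mean by a factor that cancels in the PoE. For $p\le0$ it expresses the convention of~\cite{BMSV}: first maximise the number of agents with positive value, and then their $p$-mean.

\paragraph{Rank.} The following fact about stochastic matrices is known~\cite[Theorem~4.3]{RV}. The trace argument can be found, for example, in~\cite{Lavi}.

\begin{lemma}\label{lem:rank}
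In a normalised additive instance of rank at most $r$, every allocation satisfies $\sum_iv_i(A_i)\le rW$.
\end{lemma}

\begin{proof}
The matrix $(v_i(A_j)/W)_{i,j}$ has rank at most $r$, so it has at most $r$ nonzero eigenvalues, counted with multiplicity. It is row-stochastic, so each has modulus at most $1$. Hence its trace is at most $r$.
\end{proof}

\subsection{Some properties of $\Lambda_p$}

The left side of~\eqref{eq:def} is $\Lambda^{1-p}\varphi(\Lambda)$, which increases strictly from $0$ to $\infty$ on $[1,\infty)$. So $\Lambda_p$ is well defined and increasing. Fix $K\ge1$, and write $\Lambda=\Lambda_p(K)$ and $\gamma=c_p\Lambda^{p-1}$. Since $c_p\le1$, we have
\[
0<\gamma\le1\qquad\text{and}\qquad\varphi(\Lambda)=\gamma(K-1).
\]
For $x\ge1$, let $F_K(x)$ be the $p$-mean of the numbers $1$ and $x$, with weights $x$ and $K-1$ respectively.

\begin{claim}\label{claim:F}
For all $x\ge0$,
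\begin{equation}\label{eq:tangent}
\varphi(x)-\varphi(\Lambda)\le\gamma x.
\end{equation}
The supremum of $F_K(x)$ over real $x\ge1$ is $\Lambda$. Its supremum over integers $x\ge1$ is at least $\Lambda-1$.
\end{claim}

\begin{proof}
For $p=1$, inequality~\eqref{eq:tangent} reads $x-K\le x$, and $F_K(x)=Kx/(x+K-1)$ increases to $K$.

Let $p<1$. Put $x^*=\Lambda(1-p)^{-1/p}$, or $x^*=e\Lambda$ if $p=0$. Substitution gives
\[
\varphi'(x^*)=\gamma,\qquad\varphi(x^*)-\varphi(\Lambda)=\frac{\Lambda^p}{1-p}=\gamma x^*.
\]
So $x^*>\Lambda$, and~\eqref{eq:tangent} is the tangent inequality at $x^*$. It follows that
\[
\varphi(F_K(x))=\frac{(K-1)\varphi(x)}{x+K-1}\le\frac{(K-1)(\varphi(\Lambda)+\gamma x)}{x+K-1}=\varphi(\Lambda),
\]
with equality at $x^*$. Now replace $x^*$ by $x=\lfloor x^*\rfloor$. This shifts weight to the larger entry of the mean, and multiplies each entry by at least $x/x^*$. Hence $F_K(x)\ge\Lambda x/x^*\ge\Lambda-\Lambda/x^*\ge\Lambda-1$.
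\end{proof}

\begin{lemma}\label{lem:key}
Let $w_i>0$, $x_i\ge0$ and $\theta_i\in[0,1]$, and put $T=\sum_iw_i\theta_i$. Suppose that $K\ge1$ and
\[
\sum_iw_i\theta_ix_i\le T,\qquad\sum_iw_ix_i\le KT.
\]
Then $\Mp(x;w)\le\Lambda_p(K)$.
\end{lemma}

\begin{proof}
The difference $\varphi(x_i)-\varphi(\Lambda)$ is at most $x_i-1-\gamma(K-1)$. By~\eqref{eq:tangent} it is also at most $\gamma x_i$. Combine these bounds with coefficients $\theta_i$ and $1-\theta_i$. With $X=\sum_iw_i\theta_ix_i$, we get
\[
\sum_iw_i\bigl(\varphi(x_i)-\varphi(\Lambda)\bigr)\le X-T-\gamma(K-1)T+\gamma(KT-X)=(1-\gamma)(X-T)\le0.\qedhere
\]
\end{proof}

\section{Structured EQ1 Allocations}

\subsection{The truncated allocation for binary submodular valuations}

We use the truncation of~\cite{BMSV} in the following form.

\begin{lemma}\label{lem:trunc}
Fix $p\le1$ and a normalised binary submodular instance. There is a $\Wp$-optimal value vector $u$ with the following properties, where $\lambda=1+\min_ju_j$ and $P=\{j:0<u_j\le\lambda\}$.
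\begin{enumerate}
\item Some EQ1 allocation has values $b_j=\min\{u_j,\lambda\}$.
\item $\sum_{j\in P}u_j\ge W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Among clean partial allocations maximising $\Wp$, choose $A$ to maximise $\sum_ju_j$, and then to minimise $\sum_ju_j^2$. Let $i$ be a poorest agent and let $H=\{j:u_j>\lambda\}$. Let $Z$ be the set of goods that are unallocated or held by $H$.

Every $g\in Z$ has marginal value zero for $i$ at $A_i$. Otherwise, move $g$ to $i$. If $g$ was unallocated, the total value rises and $\Wp$ does not fall. If $g$ was held by $H$, the total is unchanged, the sum of squares falls, and by concavity $\Wp$ does not fall. Both cases contradict the choice of $A$.

By submodularity, $v_i(A_i\cup Z)=u_i$. Each remaining good adds at most $1$, so $W\le\sum_{j\in P}u_j$. For the first property, cut each bundle in $H$ down to $\lambda$ goods and give all spare goods to $i$. Her value stays $\lambda-1$. Every other bundle is clean and has at most $\lambda$ goods, so the result is EQ1.
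\end{proof}

With $H$ as in the proof, both $u$ and $b$ have support $P\cup H$. This set has size $\nu$ if $p\le0$. For every $p\le1$, the welfare ratio is therefore given by~\eqref{eq:ratio}, taken over $P\cup H$.

\subsection{An EQ1 allocation with weights for additive valuations}

\begin{proposition}\label{prop:weights}
Every normalised additive instance has an EQ1 allocation $B$ and weights $\theta\in[0,1]^N$ with the following properties. Write $b_i=v_i(B_i)$, $t=\min_ib_i$, $S=\{i:b_i>0\}$ and $\Phi=\sum_i\theta_ib_i$.
\begin{enumerate}
\item[(a)] $|S|=\nu$ and $\Phi\ge W$.
\item[(b)] The $\nu$ largest values of any allocation $A$ can be listed as $(u_i)_{i\in S}$ so that $\sum_{i\in S}\theta_iu_i\le\Phi$. If $t>0$, we may take $u_i=v_i(A_i)$.
\item[(c)] The minimum value in any utilitarian optimal allocation is at most $t$.
\item[(d)] If $t>0$, there is a set $R$ containing all agents with $b_i=t$ such that every good of positive value to some member of $R$ is held by a member of $R$ who values it positively.
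\end{enumerate}
\end{proposition}

\begin{proof}
Set aside the goods that nobody values. Say that positive weights $\theta$ \emph{support} an allocation $C$ if $\theta_jv_j(g)\ge\theta_iv_i(g)$ for all $i,j$ and all $g\in C_j$. In a supported allocation, each good has positive value to its holder.

\medskip\noindent\textbf{Step 1: Choosing an extremal allocation.}
Among supported allocations, choose one whose minimum value $t$ is largest. Subject to this, make the set $L$ of agents with value $t$ as small as possible. Let $\eta$ be supporting weights. Equal weights support every utilitarian optimum, so this $t$ satisfies (c).

Let $\rho\in(0,1]$ be the ratio of the smallest positive $v_i(g)$ to the largest. Fix $0<\varepsilon<\rho^{2n}\min_i\eta_i$. Call a pair $(C,\theta)$ \emph{admissible} if
\begin{itemize}
\item $\theta$ supports $C$;
\item $v_i(C_i)=t$ and $\theta_i=\eta_i$ for $i\in L$;
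\item $v_i(C_i)>t$ and $\varepsilon\le\theta_i\le\eta_i$ for $i\notin L$.
\end{itemize}
Admissible pairs exist. For each of the finitely many $C$, the admissible $\theta$ form a compact set. We can therefore fix $\theta$ minimising $\sum_i\theta_i$ over all admissible pairs.

A good $g$ is \emph{tight} for $i$ if $\theta_iv_i(g)=\max_k\theta_kv_k(g)$. This implies $v_i(g)>0$. Given $C$ with $(C,\theta)$ admissible, draw an arc $i\to j$ whenever $C_j$ contains a good that is tight for $i$. Let $d_C(j)$ be the distance from $L$ to $j$, or $n$ if $j$ is unreachable. Choose such a $C$ to maximise $\sum_jd_C(j)$, and then to minimise $\sum_jd_C(j)|C_j|$. Let $R\supseteq L$ be the set of agents reachable from $L$.

\medskip\noindent\textbf{Step 2: Each $j\in R\setminus L$ holds a good $g$ with $v_j(C_j\setminus\{g\})\le t$.}
Take an arc $i\to j$ with $d_C(i)=d_C(j)-1$, and a good $g\in C_j$ that is tight for $i$. Suppose that $v_j(C_j\setminus\{g\})>t$. Move $g$ to $i$. The resulting allocation $C'$ is supported by $\theta$. If $i\in L$, then $C'$ contradicts the choice of $t$ or of $L$. So $i\notin L$, and $(C',\theta)$ is admissible.

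Any new arc has the form $k\to i$ with $g$ tight for $k$. The arc $k\to j$ was present before the move, so $d_C(k)\ge d_C(j)-1=d_C(i)$. Hence no distance decreases. As $\sum_jd_C(j)$ was maximal, $d_{C'}=d_C$. But then the move lowers $\sum_jd_C(j)|C_j|$ by one, a contradiction.

\medskip\noindent\textbf{Step 3: Goods held outside $R$ are worthless to $R$.}
Let $Z=\{i:\theta_i=\varepsilon\}$, and let $Q$ be the set of agents not reachable from $L\cup Z$. No good held by $Q$ is tight for an agent outside $Q$. So multiplying the weights of $Q$ by a factor slightly below $1$ preserves admissibility. By the choice of $\theta$, the set $Q$ is empty.

Along each arc, the weight changes by a factor in $[\rho,1/\rho]$. Every $i\in R$ is reachable from $L$, and every $j\notin R$ is reachable from $Z$. Hence
\[
\theta_i\ge\rho^{n-1}\min_k\eta_k,\qquad\theta_j\le\rho^{-(n-1)}\varepsilon,
\]
and so $\theta_j<\rho\,\theta_i$. Since $\theta$ supports $C$, this forces $v_i(g)=0$ for all $g\in C_j$.

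\medskip\noindent\textbf{Step 4: Constructing $B$.}
For each $j\notin R$, replace $C_j$ by an inclusion-minimal subset of value greater than $t$. Every agent still has value at least $t$. Every nonempty bundle now contains a good whose removal leaves value at most $t$. Call the removed goods, and those set aside at the start, \emph{spare}. They are worthless to $R$.

\smallskip\noindent\underline{Case I: $t>0$.}
Give the spare goods to an agent in $L$. The resulting allocation $B$ is EQ1, has $S=N$, and satisfies (d) by Step~3. Reset the weights outside $R$ to zero, and rescale so that the largest weight is $1$. Support and Step~3 give
\begin{equation}\label{eq:phi}
\Phi=\sum_{g\in M}\max_i\theta_iv_i(g).
\end{equation}
This implies (b). An agent of weight $1$ shows that $\Phi\ge W$.

\smallskip\noindent\underline{Case II: $t=0$.}
Agents in $L$ now hold nothing, and every other agent holds exactly one good. Let $G$ be the set of goods held by $R$, so $|G|=|R|-|L|$. By Step~3, at most $|G|$ agents of $R$ have positive value in any allocation. Hence $\nu=n-|L|$.

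Reassign $G$ by a matching into $R$ that covers $G$ and maximises the product of the values. This product is positive. Linear programming duality for bipartite matching gives numbers $y_i\ge0$ for $i\in R$, and $z_g\in\mathbb R$ for $g\in G$, such that
\[
\ln v_i(g)\le y_i+z_g\quad\text{whenever }v_i(g)>0.
\]
Equality holds on matched pairs, and $y_i=0$ for unmatched agents. There are $|L|\ge1$ unmatched agents in $R$. Give the spare goods to one of them. The resulting allocation $B$ is EQ1, has minimum value $0$, and has $|S|=\nu$.

Redefine $\theta_i=e^{-y_i}$ on $R$ and $\theta_i=0$ elsewhere. Then~\eqref{eq:phi} holds again. The agents outside $S$ have weight $1$, so $\Phi\ge W$. For any allocation $A$, equation~\eqref{eq:phi} gives $\sum_{i\in N}\theta_iv_i(A_i)\le\Phi$. At most $|G|=|R\cap S|$ agents of $R$ have positive value in $A$. In the value vector of $A$, we can therefore swap each positive entry outside $S$ with a distinct zero entry in $R\cap S$. These swaps do not increase the weighted sum, which proves (b).
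\end{proof}

\section{Lower Bounds on the PoE for Additive Valuations}\label{sec:lower}

Both constructions in this section split the goods into $r$ blocks. Type $k$ values only the goods of block $k$, so the rank is also $r$.

\begin{lemma}\label{lem:lowbin}
The PoE of normalised binary additive instances with $r$ types is at least $\Lambda_p(r)$. This bound is approached by instances in which $\nu=n$ and the optimal welfare tends to infinity.
\end{lemma}

\begin{proof}
Fix integers $a\ge c\ge1$, and let $\lambda$ be a large integer. Each block has $W=a\lambda-1$ goods of value $1$. There are $a$ agents of the first type and $c$ agents of each other type.

In any allocation, some agent of the first type has value at most $\lambda-1$. So all values in an EQ1 allocation are at most $\lambda$. Dividing each block evenly gives at least $\lambda-1$ to each agent of the first type, and at least $\lfloor W/c\rfloor$ to every other agent. As $\lambda\to\infty$, the welfare of this division, divided by $\lambda$, tends to
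\[
\Mp\bigl((1,a/c);\,(a,(r-1)c)\bigr)=F_r(a/c).
\]
The ratio $a/c$ is an arbitrary rational that is at least $1$, and $F_r$ is continuous. Claim~\ref{claim:F} completes the proof.
\end{proof}

\begin{lemma}\label{lem:lowdelta}
The PoE of normalised additive instances with $r$ types and values in $\{0,1,\Delta\}$ is at least $\Lambda_p(K)-1$, where $\Delta$ is a positive integer and $K=1+(r-1)\Delta^{1-p}$.
\end{lemma}

\begin{proof}
Fix an integer $x\ge1$. The first type has $x+1$ agents, and its block has $x$ goods of value $\Delta$. Each other type has $\Delta$ agents, and its block has $x\Delta$ goods of value $1$. Then $W=x\Delta$ and $\nu=x+(r-1)\Delta$.

Some agent of the first type always has value zero. So in an EQ1 allocation nobody holds two goods that she values. At best, $x$ agents have value $\Delta$ and $(r-1)\Delta$ agents have value $1$. Without EQ1, the latter agents can each have value $x$. By~\eqref{eq:ratio}, the welfare ratio is at least
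\[
\Mp\bigl((1,x);\,(x\Delta^p,(r-1)\Delta)\bigr)=F_K(x).
\]
Now apply Claim~\ref{claim:F}.
\end{proof}

\section{Upper Bounds on the PoE for Additive Valuations}

An instance with at most $r$ types has rank at most $r$. It therefore suffices to prove the upper bounds for rank.

\subsection{Upper bounds for binary valuations}

\thmbinary*

\begin{proof}
The lower bound is Lemma~\ref{lem:lowbin}. For the upper bound, take $u,b,\lambda,P,H$ from Lemma~\ref{lem:trunc} and its proof. On $P\cup H$, let $x_j=u_j/b_j$ and $w_j=b_j^{\,p}$, and let $\theta$ be the indicator of $P$. Since $x_j=1$ on $P$, the first hypothesis of Lemma~\ref{lem:key} holds with equality. Also
\[
T=\sum_{j\in P}u_j^{\,p}\ge\lambda^{p-1}\sum_{j\in P}u_j\ge\lambda^{p-1}W.
\]
Lemmas~\ref{lem:rank} and~\ref{lem:trunc} give $\sum_{j\in H}u_j\le(r-1)W$. Hence
\[
\sum_jw_jx_j=T+\lambda^{p-1}\sum_{j\in H}u_j\le rT.
\]
By~\eqref{eq:ratio} and Lemma~\ref{lem:key}, the welfare ratio is at most $\Lambda_p(r)$.
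\end{proof}

In the rest of this section, $B,b,t,S,\theta,\Phi$ are as in Proposition~\ref{prop:weights}.

\subsection{Upper bounds for general values and $p=1$}

\thmutil*

\begin{proof}
For the upper bounds, scale so that $W=1$. Let $U$ be the largest total value of an allocation.

\smallskip\noindent\emph{Part 1.} We have $\sum_ib_i\ge\Phi\ge1$, and $U\le r$ by Lemma~\ref{lem:rank}. Lemma~\ref{lem:lowbin} gives the matching lower bound.

\smallskip\noindent\emph{Part 2.} If $U\le n-1$, the bound $\sum_ib_i\ge1$ suffices. Otherwise $U=n-1+\delta$ with $0<\delta\le1$. Each value in a utilitarian optimum is at most $1$, and hence at least $\delta$. By Proposition~\ref{prop:weights}(c), $t\ge\delta$. By part (b) of that proposition, $U\le\Phi+\sum_i(1-\theta_i)$. Therefore
\begin{equation}\label{eq:delta}
\sum_ib_i=\Phi+\sum_i(1-\theta_i)b_i\ge\Phi+\delta(U-\Phi)\ge1+\delta(n-2+\delta).
\end{equation}
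This derivation holds for all $n\ge2$. For $n\ge3$, the right side is at least $1+\delta\ge U/(n-1)$.

For the lower bound, let two agents value only one common good, at an integer $W$. Give each other agent $W$ private goods of value $1$. The optimal total is $(n-1)W$, while an EQ1 allocation has total at most $W+n-2$. Let $W\to\infty$.

\smallskip\noindent\emph{Part 3.} Write $U=1+\delta$. If $\delta\ge1/2$, then~\eqref{eq:delta} bounds the ratio by $(1+\delta)/(1+\delta^2)$. This is at most $6/5$ because $(2\delta-1)(3\delta-1)\ge0$.

Suppose that $\delta<1/2$. Let $(Y,X)$ be a utilitarian optimum, with the agents named so that $v_1(Y)\le v_2(X)$. Then $v_1(Y)\ge\delta$. Moving $g\in X$ to agent~1 causes a loss of $v_2(g)-v_1(g)\ge0$, and these losses sum to $\delta$. Deal the goods of $X$ alternately into two piles, in decreasing order of $v_2$. Under $v_2$, each pile is worth at least the other pile without its best good. Let $X_1$ be a pile of total loss at most $\delta/2$.

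Move goods of $X_1$ to agent~1 one at a time. Stop as soon as her value is at least that of agent~2 without agent~2's best good (if any). This happens by the time $X_1$ is exhausted, since
\[
v_1(Y\cup X_1)\ge\delta+v_2(X_1)-\delta/2\ge v_2(X_1).
\]
If nothing was moved, the allocation is EQ1 because $v_1(Y)\le v_2(X)$. Otherwise let $g$ be the last good moved, and let $(C_1,C_2)$ be the result. The stopping condition failed before this move, so $v_1(C_1\setminus\{g\})<v_2(C_2)$. The allocation is again EQ1. In both cases the ratio is at most $(1+\delta)/(1+\delta/2)\le6/5$.

For the lower bound, take three goods with $v_1=(k+1,k+1,2k-2)$ and $v_2=(2k,2k,0)$. The optimal total is $6k-2$. EQ1 forbids giving both of the first two goods to agent~2, so it allows at most $5k-1$. Let $k\to\infty$.
\end{proof}

\subsection{Upper bounds for general values and all $p\le1$}

Let $\mu=\max_ib_i$. If no good is worth more than $\Delta$, then EQ1 gives $\mu\le t+\Delta$. Fix any allocation $A$, and let $(u_i)_{i\in S}$ be as in Proposition~\ref{prop:weights}(b). Sums below range over $S$ unless stated otherwise.

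\thmone*

\begin{proof}
Apply Lemma~\ref{lem:key} with $w_i=1$ and $x_i=u_i/\mu$. We have $T=\sum_i\theta_i\ge\Phi/\mu\ge W/\mu$. So $\sum_i\theta_ix_i\le\Phi/\mu\le T$ and $\sum_ix_i\le rW/\mu\le rT$. Hence $\Wp(A)\le\Lambda_p(r)\,\mu$. Finally, $\mu\le t+\Delta\le\Wp(B)+\Delta$.

The factor is optimal by Lemma~\ref{lem:lowbin}, whose instances have $\Delta=1$ and optimal welfare tending to infinity.
\end{proof}

\thmdelta*

\begin{proof}
Lemma~\ref{lem:lowdelta} gives the lower bound, and with~\eqref{eq:asym} also the asymptotic lower bound.

For the upper bounds, apply Lemma~\ref{lem:key} with $w_i=b_i^{\,p}$, $x_i=u_i/b_i$, and the modified weights
\[
\theta_i'=\theta_i\,(b_i/\mu)^{1-p}\in[0,1].
\]
Then $T=\mu^{p-1}\Phi\ge\mu^{p-1}W$, and $\sum_iw_i\theta_i'x_i=\mu^{p-1}\sum_i\theta_iu_i\le T$. Also $\sum_iw_ix_i=\sum_ib_i^{\,p-1}u_i$. So for $K\ge1$,
\begin{equation}\label{eq:spread}
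\sum_i\Bigl(\frac{\mu}{b_i}\Bigr)^{1-p}u_i\le KW\quad\Longrightarrow\quad\frac{\Wp(A)}{\Wp(B)}\le\Lambda_p(K).
\end{equation}
All values are integers. Hence for $i\in S$ we have $\mu/b_i\le\Delta$ if $t=0$, and $\mu/b_i\le1+\Delta/t$ if $t\ge1$. Since $\sum_iu_i\le rW$, we may always take $K=r(\Delta+1)^{1-p}$.

It remains to prove the asymptotic upper bound. Theorem~\ref{thm:binary} covers $\Delta=1$, so let $\Delta\ge2$. If $t\ne1$, then $\mu/b_i\le\Delta$ for all $i\in S$, and we may take $K=r\Delta^{1-p}$.

Suppose that $t=1$. Take $R$ from Proposition~\ref{prop:weights}(d), and put $D=\Delta(\Delta+1)$. At most $\sum_{i\in R}b_i\le(\Delta+1)|R|$ goods have positive value to a member of $R$. Therefore
\[
\sum_{i\in R}u_i\le D|R|.
\]
Outside $R$ we have $b_i\ge2$, so $\mu/b_i\le(\Delta+1)/2\le\Delta$ there.

If $|R|\le\sqrt r\,W$, then~\eqref{eq:spread} applies with $K=r\Delta^{1-p}+(\Delta+1)^{1-p}D\sqrt r$. By~\eqref{eq:asym}, $\Lambda_p(K)=(1+o(1))\,\Lambda_p(r\Delta^{1-p})$.

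If $|R|>\sqrt r\,W$, apply Lemma~\ref{lem:key} with $w_i=1$, $x_i=u_i/D$, and the indicator of $R$ in place of $\theta$. We have $\sum_{i\in R}x_i\le|R|$ and $\sum_ix_i\le rW\le\sqrt r\,|R|$. Hence $\Wp(A)\le D\,\Lambda_p(\sqrt r)$, which is $o(\Lambda_p(r))$ by~\eqref{eq:asym}. Since $\Wp(B)\ge1$, this completes the proof.
\end{proof}

\section{The Exact PoE for Binary Submodular Valuations}

Note that $\varphi(\Gamma_p(n))=\max_k(1-k/n)\,\varphi(k)$. Equivalently, $\Gamma_p(n)=\max_kF_{n-k+1}(k)$, where $k$ ranges over $\{1,\dots,n\}$.

\thmmatroid*

\begin{proof}
\emph{Lower bound.} The term $k=n$ equals $1$, so fix $k<n$. Let $W=k\lambda-1$ for a large integer $\lambda$. Take disjoint blocks with $|M_1|=W$ and $|M_2|=(n-k)W$. Let $k$ agents have the valuation $|X\cap M_1|$, and let the others have the valuation $\min\{|X\cap M_2|,W\}$.

Some agent of the first type always has value at most $\lambda-1$. So an EQ1 allocation has welfare at most $\lambda$. Without EQ1, each agent of the first type can get at least $\lambda-1$ while each other agent gets $W$. Letting $\lambda\to\infty$ shows that the PoE is at least $F_{n-k+1}(k)$.

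\smallskip\noindent\emph{Upper bound.} Take $u,\lambda,P,H$ from Lemma~\ref{lem:trunc} and its proof. If $H$ is empty, the ratio is $1$. Otherwise let $h=|H|\ge1$ and $a=|P|$, so that $a+h\le n$. For $j\in P$ put $z_j=u_j/\lambda$, which lies in $[1/2,1]$. Let
\[
y=\sum_{j\in P}z_j\le a,\qquad\omega=\sum_{j\in P}z_j^{\,p}.
\]
For $j\in H$ we have $1<u_j/\lambda\le W/\lambda\le y$. By~\eqref{eq:ratio}, the value of $\varphi$ at the welfare ratio is at most
\[
E=\frac{h\,\varphi(y)}{\omega+h}.
\]
It suffices to find $k\in\{1,\dots,n\}$ with $E\le(1-k/n)\,\varphi(k)$.

\smallskip\noindent\underline{Case I: $p\le0$.} Here $\omega\ge a$, so $E\le h\varphi(a)/(a+h)$. Take $k=a$.

\smallskip\noindent\underline{Case II: $p>0$ and $y\ge h+1$.} Take $k=h+1$. Concavity and $\varphi(1)=0$ give $h\varphi(y)\le(y-1)\varphi(k)$. Since $\omega\ge y$ and $y+h\le n$,
\[
E\le\frac{y-1}{y+h}\,\varphi(k)=\Bigl(1-\frac{k}{y+h}\Bigr)\varphi(k)\le\Bigl(1-\frac kn\Bigr)\varphi(k).
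\]

\noindent\underline{Case III: $p>0$ and $y<h+1$.} Take $k=\lceil y\rceil$ and put $\tau=k-y$. Then $k\le a$ and $k\le h+1\le2h$. For $z\in[1/2,1]$ we have both $z^p\ge z$ and $z^p\ge1+p\ln z\ge1-\frac32p(1-z)$. Thus $z^p\ge1-\beta(1-z)$ with $\beta=\min\{1,\frac32p\}$. Summing over $P$ gives $\omega\ge a-\beta(a-y)\ge k-\beta\tau$. As $k+h\ge\frac32k$, we obtain
\[
\omega+h\ge k+h-\tfrac32p\tau\ge(k+h)(1-p\tau/k).
\]
Concavity gives $y^p\le k^p(1-p\tau/k)$, and hence $\varphi(y)\le\varphi(k)(1-p\tau/k)$. The common factor $1-p\tau/k$ is positive. Therefore $E\le h\varphi(k)/(k+h)\le(1-k/n)\varphi(k)$.

\smallskip\noindent\emph{Growth.} For each fixed $k$, we have $F_{n-k+1}(k)\to k$ as $n\to\infty$. So $\Gamma_p(n)\to\infty$. Claim~\ref{claim:F} gives $\Gamma_p(n)\le\Lambda_p(n)$. For $p<0$, take $K=n/2$ and $k=\lfloor x^*\rfloor$ in the proof of that claim. By~\eqref{eq:asym}, $k\le n/2$ for large $n$. Hence $\Gamma_p(n)\ge F_{n/2}(k)\ge\Lambda_p(n/2)-1$. By~\eqref{eq:asym} again, both bounds are $\Theta(n^{1/(1-p)})$.
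\end{proof}

\section{Some Concluding Remarks}

For normalised additive valuations, utilitarian welfare is the only $p$-mean with real $p\le1$ for which the number of types alone bounds the PoE. For every real $p<1$, the PoE grows with the range of values even with two types.

One gap remains. For $p<1$ and $\Delta\ge2$, Theorem~\ref{thm:delta} gives the order of the PoE and its leading constant as $r\to\infty$, but not its exact value for each $r$. We do not know whether the instances of Lemma~\ref{lem:lowdelta} are extremal.

\end{document}
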